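# LinUCB Needs Martingale Noise, Thompson Sampling Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which stationary ergodic noise processes the two standard linear bandit algorithms can tolerate. In dimension three or more, LinUCB can be tuned to have sublinear worst-case regret if and only if the noise is a martingale difference sequence. Any other noise, however weak or short-lived its dependence, forces linear regret whatever the size of the confidence radius and the regularisation. If the algorithm uses its observations with delay $d$, the exact condition is that the noise be conditionally centred given its past up to $d$ rounds earlier. Linear Thompson sampling uses the same estimator, yet it can be tuned to have sublinear regret if and only if the spectral measure of the noise has no atoms. In fixed dimension it attains regret $\widetilde O(\sigma\sqrt T)$ whenever the noise sequence is a $\sigma$-sub-Gaussian vector, with no delay and no mixing or stationarity assumption. For every stationary Gaussian noise, this gives its exact rate up to logarithmic factors.

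## 1 Introduction

In a linear bandit, an agent repeatedly chooses a feature vector $X_t$ and observes $Y_t=\langle\theta^\star,X_t\rangle+\varepsilon_t$, where $\theta^\star\in\mathbb R^p$ is unknown. The standard algorithms are LinUCB (Li et al., 2010; Abbasi-Yadkori et al., 2011) and linear Thompson sampling (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Both compute a ridge estimate of $\theta^\star$. The first explores by adding a bonus, and the second by perturbing the estimate. Both analyses rest on the same self-normalised inequality, which requires the noise to be conditionally centred given the past.

Abélès, Clerico, Flynn and Neu (2025) argue that this requirement is unrealistic. They assume only that $|\mathbb E[\varepsilon_t\mid\mathcal F_{t-d}]|\le\phi_d$ for a decaying sequence $\phi$, and they analyse a version of LinUCB that ignores its most recent observations. With a delay that grows with the horizon $T$, they obtain regret $\widetilde O(\tau p\sqrt T)$ when $\phi_d$ decays like $e^{-d/\tau}$, and $\widetilde O(T^{(3+r)/(2+2r)})$ when it decays like $d^{-r}$. For a fixed delay their bound is linear in $T$. This leaves open whether the delay is needed by the algorithm or only by the proof. With a fixed design, weak dependence merely inflates the variance of least squares, so one might expect wider confidence sets to be enough.

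We answer this question for both algorithms, and the answers are opposite. For LinUCB the martingale assumption is necessary, one noise law at a time (Theorem 1). Gaussian autoregressive noise with any nonzero coefficient, for example, forces linear regret for every tuning and every fixed delay. Thompson sampling needs only the concentration that one would ask for with a fixed design (Theorem 2). Under the mixing condition above, and with no delay, its regret in fixed dimension is $\widetilde O(\sqrt{\tau T})$ and $\widetilde O(T^{\max\{1/2,\,1-r\}})$ respectively. It fails exactly when the spectrum of the noise has an atom (Theorem 3).

For the negative result, we use a sequence of decision sets fixed in advance to hold LinUCB at a tie between two arms, and we let the latest noise values break the tie. The resulting bias is proportional to the confidence radius, so enlarging the radius does not help. Repeating this at many scales pushes $\theta^\star$ out of the confidence set. It is classical that feedback and coloured noise can bias least squares (Forssell and Ljung, 1999), and Grünewälder and Khaleghi (2019) note that adaptive sampling can destroy mixing. Fan and Glynn (2021) show that serial dependence harms finite-armed UCB algorithms tuned for independent rewards, but in their model extra exploration restores robustness. Krishnamurthy et al. (2018) defeat every deterministic algorithm with an adversarial perturbation built for that algorithm. Here the noise law is given to us, and may be arbitrarily close to white. Our accumulation over scales is in the spirit of the examples of Lai and Wei (1982) and Lattimore (2023). The plan of first biasing the estimate and then trapping the agent on a null arm appears in Hamidi and Bayati (2020).

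For the positive result, we show that the sampling distribution is Hölder continuous when time is measured by the information gathered. A multiscale argument of the kind used to define Young integrals (Young, 1936; Catellier and Gubinelli, 2016) then reduces the adaptive design to fixed ones. The threshold $r=1/2$ was found for finitely many arms and a purpose-built algorithm by Zadorozhnyi et al. (2019). Our theorems concern the standard algorithms, and are not minimax statements. By changing the estimator to use centred features, Krishnamurthy et al. (2018) obtain regret $\widetilde O(p\sqrt T)$ under any bounded action-independent perturbation; see also Kim and Paik (2019). Their analyses do not apply to the ordinary ridge estimate.

**Notation.** We write $\|u\|_A^2=\langle u,Au\rangle$, $[t]=\{1,\dots,t\}$ and $z^\pm=\max(\pm z,0)$. The closed Euclidean ball of radius $r$ is $\mathcal B(r)$, and $e_1,\dots,e_p$ is the standard basis. For a real sequence $a$ and a set of rounds $I$, we let $\|a\|_I^2=\sum_{r\in I}a_r^2$. The standard normal distribution function is $\Phi$. The letter $C$ denotes a universal constant that may change between occurrences, $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors, and "whp" means with probability tending to one.

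## 2 Preliminaries on linear bandits

We use the protocol of Abélès et al. (2025). An *instance* consists of $\theta^\star\in\mathcal B(1)$ and non-empty compact sets $\mathcal X_1,\dots,\mathcal X_T\subseteq\mathcal B(1)$, all fixed in advance. In round $t$ the agent picks $X_t\in\mathcal X_t$ and observes $Y_t=\langle\theta^\star,X_t\rangle+\varepsilon_t$. The law of the noise depends on neither the instance nor the agent, and the noise is independent of the agent's random numbers. We let $\mathcal F_t=\sigma(\varepsilon_1,\dots,\varepsilon_t)$, which is trivial for $t\le0$. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle\theta^\star,x-X_t\rangle .$$

For $\lambda>0$, define
$$V_t=\lambda\mathrm{Id}+\sum_{r\le t}X_rX_r^\top,\qquad \widehat\theta_t=V_t^{-1}\sum_{r\le t}X_rY_r,\qquad S_t=\sum_{r\le t}X_r\varepsilon_r .$$
We use two standard facts (Abbasi-Yadkori et al., 2011), the second of which requires $\lambda\ge1$:
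$$\|\widehat\theta_t-\theta^\star\|_{V_t}\le\|S_t\|_{V_t^{-1}}+\sqrt\lambda,\qquad \sum_{t\le T}\|X_t\|^2_{V_{t-1}^{-1}}\le2p\log(1+T/\lambda).\tag{1}$$

*LinUCB with delay $d\ge1$* plays the arm of $\mathcal X_t$ that maximises
$$U_t(x)=\langle\widehat\theta_{t-d},x\rangle+\beta_t\|x\|_{V_{t-d}^{-1}} .$$
The case $d=1$ is the usual algorithm, and general $d$ is the ridge form of Mixing-LinUCB. A *tuning* consists of $\lambda>0$ and a non-decreasing sequence $\beta_t\ge0$ such that $\beta_t/\sqrt t$ is non-increasing. This includes all constant radii and all multiples of the textbook radius (Lattimore and Szepesvári, 2020).

*Thompson sampling* draws $\widetilde\theta_t=\widehat\theta_{t-1}+\gamma V_{t-1}^{-1/2}z_t$, with independent standard Gaussian vectors $z_t$, and plays the arm that maximises $\langle\widetilde\theta_t,x\rangle$. A tuning is a pair $\lambda,\gamma>0$.

Both algorithms break ties lexicographically. For a given noise law and dimension, we write $\mathfrak R^{\rm UCB}_d(T)$ and $\mathfrak R^{\rm TS}(T)$ for their respective values of
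$$\inf_{\text{tunings}}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Reg}(T).$$
The tuning may thus depend on the horizon and on the whole law of the noise.

## 3 Linear bandits with dependent observation noise

Our characterisations hold within the following class.

**Assumption 1.** The noise is stationary and ergodic, and $\varepsilon_1$ is centred, sub-Gaussian and not almost surely zero.

**Theorem 1.** *Let Assumption 1 hold, and fix $p\ge3$ and $d\ge1$.*

*(a) If $\mathbb E[\varepsilon_t\mid\mathcal F_{t-d}]=0$ for all $t$, then $\mathfrak R^{\rm UCB}_d(T)=O(\sqrt T\log^{3/2}T)$.*

*(b) Otherwise $\liminf_{T\to\infty}\mathfrak R^{\rm UCB}_d(T)/T>0$, even if every decision set has at most two arms.*

Part (a) is essentially the argument of Abélès et al. (2025), and the new statement is (b). The failure is not a rare event. For fixed $\lambda$ and any radius with $1\ll\beta_T\ll\sqrt T$, Proposition 1 below gives regret at least $T/6$ whp.

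The guarantee for Thompson sampling involves no filtration.

**Assumption 2.** For some $\sigma\ge1$ and every deterministic $a\in\mathbb R^T$,
$$\mathbb E\exp\Big(\sum_{t\le T}a_t\varepsilon_t\Big)\le\exp\big(\sigma^2\|a\|_2^2/2\big).$$

**Theorem 2.** *Let Assumption 2 hold, let $T\ge2$, and put $\ell=\log(2pT)$. Run Thompson sampling with $\gamma\ge C\sigma p^{3/2}\ell^2$ and $\lambda=\gamma^2$. With probability at least $1-1/T$, we have $\|\widehat\theta_t-\theta^\star\|_{V_t}\le2\gamma$ for all $t\le T$. Moreover,*
$$\mathbb E\,\mathrm{Reg}(T)\le C\gamma p\sqrt{T\ell}.$$

With $\lambda=\gamma^2$, the algorithm is exact posterior sampling for a standard Gaussian prior and independent $\mathcal N(0,\gamma^2)$ noise. It therefore suffices to ignore the dependence and overstate the variance.

**Corollary 1.** *Suppose that each $\varepsilon_t$ is centred, that $\varepsilon_t-\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]$ is $1$-sub-Gaussian given $\mathcal F_{t-1}$, and that $|\mathbb E[\varepsilon_t\mid\mathcal F_{t-d}]|\le\phi_d$ for all $t,d\ge1$. Then Assumption 2 holds with*
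$$\sigma=1+\sum_{j\ge0:\,2^j<T}2^{(j+1)/2}\phi_{2^j}.$$
*Hence $\mathfrak R^{\rm TS}(T)=\widetilde O(p^{5/2}\sqrt{\tau T})$ if $\phi_d=O(e^{-d/\tau})$ with $\tau\ge1$, and $\mathfrak R^{\rm TS}(T)=\widetilde O(p^{5/2}T^{\max\{1/2,1-r\}})$ if $\phi_d=O(d^{-r})$ with $r>0$.*

These bounds improve on those for Mixing-LinUCB in $\tau$ and $T$, at a higher cost in $p$. The next theorem gives the exact limits of Thompson sampling. Recall that the spectral measure $\nu$ is defined by $\mathbb E[\varepsilon_1\varepsilon_{1+j}]=\int e^{\mathrm ij\omega}\,\mathrm d\nu(\omega)$.

**Theorem 3.** *Fix $p\ge1$.*

*(a) Under Assumption 1, $\mathfrak R^{\rm TS}(T)=o(T)$ if and only if $\nu$ has no atoms.*

*(b) For centred stationary Gaussian noise of unit variance, $\mathfrak R^{\rm TS}(T)=\widetilde\Theta\big(\sqrt{T\|\Gamma_T\|_{\rm op}}\big)$, where $\Gamma_T$ is the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_T)$.*

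A stationary Gaussian sequence is ergodic exactly when $\nu$ has no atoms. Thompson sampling thus tolerates every ergodic Gaussian noise, while the usual LinUCB tolerates only the white ones.

## 4 Constructing a hard instance for LinUCB

In this section Assumption 1 holds and the condition of Theorem 1(a) fails. Put $T_0=\lceil T/2\rceil$, $\beta=\beta_{T_0}$ and $n=\beta^2$. Then $\beta_t\le2\beta$ for all $t\le T$. We treat the main range of tunings here and the others in Appendix A.2.

**Proposition 1.** *Consider horizons $T\to\infty$ and tunings such that $n\to\infty$, $n=o(T)$ and $\lambda=O(n)$. There are instances with $\theta^\star=e_3$ and $|\mathcal X_t|\le2$ on which LinUCB with delay $d$ satisfies, whp,*
$$\mathrm{Reg}(T)\ge\frac T5\sqrt{\frac{n}{\lambda+n}}\,.$$

### 4.1 Extracting bias in one direction

Any predictability of the noise can be detected by a linear threshold.

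**Lemma 1.** *There are $k\ge1$, $w\in[-\frac12,\frac12]^k$ and $c\in\mathbb R$ such that $\mathbb P(\sum_{i\le k}w_i\varepsilon_i=c)=0$ and*
$$h:=-\tfrac12\,\mathbb E\Big[\varepsilon_{k+d}\,\mathbf 1\Big\{\sum_{i\le k}w_i\varepsilon_i>c\Big\}\Big]>0.$$

*Proof.* For some $k$, the signed measure $A\mapsto\mathbb E[\varepsilon_{k+d}\mathbf 1\{(\varepsilon_1,\dots,\varepsilon_k)\in A\}]$ is nonzero. Its Fourier transform is nonzero at some $w$, so its image under $y\mapsto\langle w,y\rangle$ is nonzero. The tail function of this image is right-continuous, and hence nonzero on some interval. Choose $c$ in that interval, avoiding the atoms of $\sum_iw_i\varepsilon_i$. Since $\varepsilon_{k+d}$ is centred, replacing $(w,c)$ by $(-w,-c)$ changes the sign of $h$. Finally, rescale $(w,c)$. ∎

We will make LinUCB apply this test many times. To *force* $x$ means to offer the set $\{x\}$, and a round is *idle* if $0$ is forced. The instance starts by forcing $e_3$ for $T_0$ rounds. It continues with a bounded number of forced blocks of length $O(n)$ and of *stages*, defined below. Every forced block, including the first, is followed by $d$ idle rounds. All arms in this part lie either on the $e_3$ axis or in the plane spanned by $e_1,e_2$, so $V_t$ is block diagonal.

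For $x$ in that plane, the current statistics $(V,\widehat\theta)$ define
$$v=\|x\|_{V^{-1}}^{-2},\qquad b=v\,\langle\widehat\theta,x\rangle .$$
Since $\langle\theta^\star,x\rangle=0$, the Sherman–Morrison formula shows that playing $ax$ in round $t$ has the effect
$$v\leftarrow v+a^2,\qquad b\leftarrow b+a\varepsilon_t.\tag{2}$$
Playing a multiple of $e_3$ changes neither quantity. If the previous $d-1$ rounds were idle and $a,r>0$, then
$$U_t(ax)-U_t(are_3)=\frac av\big(b+\beta_t\sqrt v-r\,U_t(e_3)\,v\big).\tag{3}$$

**Slots.** Let $L=\lfloor\sqrt{T/n}\rfloor$ and
$$\rho_L=\frac1L\,\mathbb E\max_{0\le i\le j\le L}\Big|\sum_{i<t\le j}\varepsilon_t\Big|,$$
which tends to zero by the ergodic theorem. Choose integers $M\to\infty$ so slowly that $M\rho_L\to0$, $M=o(L)$ and $M\le\log n$. Put $\eta=M^{-1/3}$.

A *slot* consists of $L+k+2d$ consecutive rounds. Its *window* consists of the $k+d$ rounds that follow an offset drawn uniformly from $\{0,\dots,L-1\}$. We write $\xi=(\xi_1,\dots,\xi_{k+d})$ for the noise in the window. The offsets are independent of each other and of the noise, and will be fixed at the end of the proof. All rounds of a slot are idle unless stated otherwise.

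**Stages.** A stage has parameters $x$ and $N$, where $x$ lies in the plane and $\|x\|_2\le2$. Given constants $\alpha,D>0$, set
$$g=\beta/\sqrt N,\qquad Q=\lfloor\alpha gN/D\rfloor,\qquad r_q=g-qD/N .$$
The stage consists of cycles $q=1,\dots,Q$. Cycle $q$ has two parts.

1. There are $M$ *alignment slots*. Each offers $\{\eta x,\ \eta r_qe_3\}$ in the first round of its window.
2. There is one *test slot*. It forces $w_ix$ in round $i\le k$ of its window, and offers $\{\frac12x,\ \frac12(r_q+c/N)e_3\}$ in round $k+d$.

In the alignment slots the agent plays small multiples of $x$ until the two indices are almost equal. The forced rounds then add $\sum_iw_i\xi_i$ to $b$. As a result, the agent accepts $x/2$ roughly when $\sum_iw_i\xi_i>c$, and $b$ falls by about $h$ per cycle. Appendix A.1 makes this precise.

**Lemma 2.** *There are $\alpha,D,\kappa,c_1>0$, depending only on $d$ and the noise law, with the following property. Suppose that $N=O(n)$ and $g\le\kappa$, and that whp the stage starts with $|v/N-1|\le\kappa$ and $|b|\le\kappa\beta\sqrt N$. Then whp the changes over the stage satisfy*
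$$0\le\Delta v\le N,\qquad-\beta\sqrt N\le\Delta b\le-c_1\beta\sqrt N .$$

### 4.2 Accumulating bias across scales

One stage moves the estimate by a small fraction of the confidence width. We reuse the direction $e_1$ at growing scales and collect these displacements along $e_2$.

*Proof of Proposition 1.* Let $K=\lceil6/c_1\rceil$. Let $\delta$ be a small constant with $1/\delta$ an integer, and set
$$m=K/\delta,\qquad N_0=\lambda+\lceil n\rceil,\qquad N_j=N_0\delta^{-2j},\qquad x_j=e_1+\delta^{j+1}e_2,\qquad g_0=\beta/\sqrt{N_0}\le1 .$$
After the initial block, force $e_2$ for $\lceil n\rceil$ rounds. Then, for $j=1,\dots,m+1$, force $e_1$ for $\lceil N_j\rceil$ rounds and, if $j\le m$, run a stage with parameters $(x_j,N_j)$. All this takes $O(nML)=o(T)$ rounds. In every remaining round offer $\{0,x^\circ\}$, where $x^\circ=\frac12(e_2+g_0e_3)$.

We show by induction that Lemma 2 applies to every stage. Below, the constants in $O(\delta)$ may depend on $K$, but not on $\delta$ or $j$. Suppose that the conclusion of the lemma holds for the stages $i<j$, and consider the moment after the $j$th block of $e_1$. Using $\delta^{i}\sqrt{N_i}=\sqrt{N_0}$, we have $V_{11}=N_j(1+O(\delta))$ and
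$$V_{12}=\sum_{i<j}\delta^{i+1}\Delta v_i=O(\delta)\sqrt{N_0N_j},\qquad V_{22}=N_0+\sum_{i<j}\delta^{2i+2}\Delta v_i=N_0(1+O(\delta)).$$

Let $(S^{(1)},S^{(2)})$ be the first two coordinates of $\sum_rX_rY_r$. By the ergodic theorem the forced blocks contribute $o_P(n)$ to them. Hence, whp, $S^{(1)}=O(\delta)\beta\sqrt{N_j}$ and
$$-K-o_P(1)\le\frac{S^{(2)}}{\beta\sqrt{N_0}}\le-c_1(j-1)\delta+o_P(1).$$

Rescale the two coordinates by $N_j^{-1/2}$ and $N_0^{-1/2}$. The planar block of $V$ becomes $\mathrm{Id}+O(\delta)$, and $x_j$ becomes $N_j^{-1/2}(1,\delta)$. For $x=x_j$ it follows that
$$v=N_j(1+O(\delta)),\qquad b=O(\delta)\beta\sqrt{N_j}.$$
Also $\beta/\sqrt{N_j}\le\delta$. For small enough $\delta$ the hypotheses of Lemma 2 hold, which completes the induction.

For $j=m+1$ the same estimates give $\langle\widehat\theta,e_2\rangle\le-5g_0$ and $\beta\|e_2\|_{V^{-1}}\le\frac32g_0$ whp. The initial block gives $U_t(e_3)=1+o_P(1)$. As long as the agent plays $0$, its statistics do not change, and
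$$2U_t(x^\circ)\le U_t(e_2)+g_0U_t(e_3)\le g_0\big(-5+3+1+o_P(1)\big)<0 .$$
So whp the agent plays $0$ in all the remaining $T/2-o(T)$ rounds, and loses $g_0/2$ in each. Finally, fix offsets for which the conditional failure probability is at most its average. ∎

**Remark.** The proof also applies to a radius that is a non-decreasing function of $\det V_{t-d}$, provided that it equals $(1+o(1))\beta$ from the first stage onwards, until $x^\circ$ is played. For fixed $\lambda$, this covers the radius
$$A\Big(\sqrt\lambda+\sqrt{2\log T+\log\det(V_{t-d}/\lambda)}\Big)$$
of Abbasi-Yadkori et al. (2011), with any inflation factor $1\le A\le T^{1/3}$. Indeed, over that period the log-determinant equals $\log T+4\log\beta+O(\log\log T)$, so one takes $\beta\ge1$ solving $\beta=A\sqrt{3\log T+4\log\beta}$.

## 5 Regret bounds for Thompson sampling

### 5.1 From fixed designs to slowly changing designs

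We begin with a deterministic lemma. Let $\mathcal S$ be a set of *states*. We call functions $f_1,\dots,f_T:\mathcal S\to\mathbb R$ *$K$-balanced* if
$$\Big|\sum_{r\in I}a_r\varepsilon_r\Big|\le K\big(\|a\|_I+T^{-2}\big)$$
for every interval $I\subseteq[T]$ and every sequence of the form $a_r=f_r(s)$ or $a_r=f_r(s)-f_r(s')$. Here the states are held fixed over $I$. The lemma allows them to move.

**Lemma 3.** *Let $(f_r)$ be $K$-balanced, and let $T\ge2$, $t\le T$ and $G,\Omega\ge1$. Let $s_0,\dots,s_{t-1}\in\mathcal S$, let $w_r\ge1/T$, and let $0=\omega_0<\dots<\omega_{t-1}\le\Omega$ have increments at least $1/T$. Suppose that for all $r\le t$ we have $|f_r(s_{r-1})|\le w_r$ and*
$$|f_r(s_i)-f_r(s_{r-1})|\le Gw_r\sqrt{\omega_{r-1}-\omega_i}\quad\text{whenever }0\le\omega_{r-1}-\omega_i\le\tfrac14 .$$
*Then every interval $I\subseteq[t]$ satisfies*
$$\Big|\sum_{r\in I}f_r(s_{r-1})\varepsilon_r\Big|\le CGK\sqrt\Omega\,\log(2T)\,\|w\|_I .$$

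*Proof.* Let $J=\lceil\log_4T\rceil$. For $1\le j\le J$, let $i_j(r)$ be the least $i$ with $\lfloor4^j\omega_i\rfloor=\lfloor4^j\omega_{r-1}\rfloor$. Put $f_r^j=f_r(s_{i_j(r)})$ and $f_r^0=0$. Then $f^J_r=f_r(s_{r-1})$ and $|f_r^j-f_r^J|\le G2^{-j}w_r$ for $0\le j\le J$. Hence $|f_r^j-f_r^{j-1}|\le3G2^{-j}w_r$.

The level sets of $i_j$ split $I$ into at most $\min(T,4^j\Omega+1)$ intervals. On each of them the states that define $f^j$ and $f^{j-1}$ are fixed. Applying the balance condition on each interval, and then Cauchy–Schwarz, gives
$$\Big|\sum_{r\in I}(f_r^j-f_r^{j-1})\varepsilon_r\Big|\le K\Big(3G2^{-j}\sqrt{4^j\Omega+1}\,\|w\|_I+\frac1T\Big)\le6GK\sqrt\Omega\,\|w\|_I .$$
Summing over $j$ concludes the proof. ∎

### 5.2 A confidence sequence without delay

We work in the setting of Theorem 2. Let $\mathbb E_r$ denote expectation given the *entire* noise sequence and $z_1,\dots,z_{r-1}$. For a state $s=(\mu,H)$, let $m_r(s)$ be the mean of the arm chosen from $\mathcal X_r$ when the sampled parameter has law $\mathcal N(\mu,H^{-1})$. The functions $m_r$ are deterministic, and $\mathbb E_rX_r=m_r(s_{r-1})$ with $s_r=(\widehat\theta_r,V_r/\gamma^2)$. Define
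$$\mathcal S=\{(\mu,H):\|\mu\|_2\le3,\ \mathrm{Id}\preceq H\preceq(1+T)\mathrm{Id}\},$$
$$W_r=X_rX_r^\top+\mathbb E_r[X_rX_r^\top]+\frac{\mathrm{Id}}T,\qquad\omega_t=\sum_{r\le t}\Big(\mathrm{tr}(V_{r-1}^{-1}W_r)+\frac1T\Big).$$
We write $W_I=\sum_{r\in I}W_r$ and $S_I=\sum_{r\in I}X_r\varepsilon_r$. The next lemma, proved in Appendix A.3, collects the probabilistic input.

**Lemma 4.** *With probability at least $1-1/T$, the following hold for all unit vectors $u$, intervals $I\subseteq[T]$ and rounds $t\le T$.*

*(i) The functions $\langle u,m_r(\cdot)\rangle$ on $\mathcal S$ are $C\sigma p\sqrt\ell$-balanced.*

*(ii) $\big|\sum_{r\in I}\langle u,X_r-\mathbb E_rX_r\rangle\varepsilon_r\big|\le C\sigma\sqrt p\,\ell\,\|u\|_{W_I}$.*

*(iii) $W_{[t]}\preceq3V_t$ and $\omega_T\le Cp\ell$.*

**Proposition 2.** *On the event of Lemma 4, $\|\widehat\theta_t-\theta^\star\|_{V_t}\le2\gamma$ for all $t\le T$.*

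*Proof.* We prove by induction on $t$ that
$$|\langle u,S_I\rangle|\le\tfrac\gamma2\|u\|_{W_I}\quad\text{for all }u\in\mathbb R^p\text{ and all intervals }I\subseteq[t].\tag{4}$$
Taking $u=V_j^{-1}S_I$ in (4) gives
$$\|S_I\|_{V_j^{-1}}\le\tfrac\gamma2\big\|V_j^{-1/2}W_IV_j^{-1/2}\big\|_{\rm op}^{1/2}.\tag{5}$$
By (iii) and (1), statement (4) therefore implies $\|\widehat\theta_j-\theta^\star\|_{V_j}\le2\gamma$ for all $j\le t$. Since $V_j\succeq\gamma^2\mathrm{Id}$, it also implies $s_j\in\mathcal S$.

The case $t=0$ is vacuous, so assume (4) for $t-1$. Take $i<j\le t-1$ with $\omega:=\omega_j-\omega_i\le1/4$. Let $I=(i,j]$ and $E=V_i^{-1/2}(V_j-V_i)V_i^{-1/2}$. Then
$$1+\mathrm{tr}\,E\le\det(\mathrm{Id}+E)=\prod_{r\in I}\big(1+\|X_r\|^2_{V_{r-1}^{-1}}\big)\le e^\omega,$$
so $\mathrm{tr}\,E\le2\omega\le1/2$. Next,
$$V_j(\widehat\theta_j-\widehat\theta_i)=S_I-(V_j-V_i)(\widehat\theta_i-\theta^\star).$$
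Bounding the operator norm in (5) by the trace, we obtain
$$\|\widehat\theta_j-\widehat\theta_i\|_{V_j}\le\tfrac\gamma2\sqrt\omega+2\gamma\|E\|_{\rm op}\le3\gamma\sqrt\omega .$$

Let $\pi_i,\pi_j$ be the Gaussian laws with states $s_i,s_j$. In suitable affine coordinates, $\pi_j$ is standard and $\pi_i=\mathcal N(y,\mathrm{diag}(1+\varrho_l))$, where $\|y\|_2^2\le9\omega$ and the $\varrho_l$ are the eigenvalues of $E$. A Gaussian integral gives
$$1+\chi^2(\pi_i\,\|\,\pi_j)=\prod_{l=1}^p(1-\varrho_l^2)^{-1/2}\exp\frac{y_l^2}{1-\varrho_l}\le e^{19\omega}.$$
Thus $\chi^2(\pi_i\,\|\,\pi_j)\le C\omega$. For $r=j+1$, Cauchy–Schwarz yields
$$|\langle u,m_r(s_i)-m_r(s_{r-1})\rangle|\le\sqrt{\chi^2(\pi_i\,\|\,\pi_j)\,\mathbb E_r\langle u,X_r\rangle^2}\le C\sqrt\omega\,\|u\|_{W_r}.$$

For a unit vector $u$, we can now apply Lemma 3 with $f_r=\langle u,m_r(\cdot)\rangle$, $w_r=\|u\|_{W_r}$, $G=C$ and $\Omega=Cp\ell$. Adding (ii) gives
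$$|\langle u,S_I\rangle|\le C\sigma p^{3/2}\ell^2\,\|u\|_{W_I}\quad\text{for all intervals }I\subseteq[t].$$
The constant depends on neither $\gamma$ nor $t$. The assumed lower bound on $\gamma$ therefore gives (4) for $t$. ∎

### 5.3 Worst-case regret

The passage from confidence to regret follows the optimism argument of Agrawal and Goyal (2013) and Abeille and Lazaric (2017). Appendix A.4 gives a short proof, which uses nothing about the law of the noise.

**Lemma 5.** *If $\lambda=\gamma^2\ge1$, Thompson sampling satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le C\gamma p\sqrt{T\log(1+T/\gamma^2)}+2T\,\mathbb P\big(\exists t\le T:\|\widehat\theta_t-\theta^\star\|_{V_t}>2\gamma\big).$$

Theorem 2 follows from Lemma 4, Proposition 2 and Lemma 5.

## 6 Conclusion

The martingale assumption plays different roles in the two standard analyses. For LinUCB it is a necessary condition, and a fixed delay helps only if the conditional mean of the noise vanishes exactly at that lag. For Thompson sampling it can be replaced by concentration under fixed designs.

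Several questions remain. Our hard instances use changing decision sets that depend on the tuning and the noise law, and weak dependence requires very long horizons. We do not know what happens to LinUCB on a fixed decision set, or in dimensions one and two. Theorem 2 has a factor $p^{5/2}$, whereas the bound for martingale noise has $p^{3/2}$, and we do not know whether this loss is necessary. Like the analysis of Abélès et al. (2025), it also relies on the decision sets being fixed in advance.

## References

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.

B. Abélès, E. Clerico, H. Flynn and G. Neu. Linear bandits with non-i.i.d. noise. arXiv:2505.20017, 2025.

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

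B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.

R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. *Stochastic Processes and their Applications*, 2016.

L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

U. Forssell and L. Ljung. Closed-loop identification revisited. *Automatica*, 1999.

S. Grünewälder and A. Khaleghi. Approximations of the restless bandit problem. *JMLR*, 2019.

N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

G.-S. Kim and M. C. Paik. Contextual multi-armed bandit algorithm for semiparametric reward model. *ICML*, 2019.

A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.

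T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

L. Li, W. Chu, J. Langford and R. E. Schapire. A contextual-bandit approach to personalized news article recommendation. *WWW*, 2010.

L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 1936.

O. Zadorozhnyi, G. Blanchard and A. Carpentier. Restless dependent bandits with fading memory. arXiv:1906.10454, 2019.

## A Technical appendices

### A.1 Proof of Lemma 2

Let $\Xi=\sum_{i\le k+d}|\varepsilon_i|$ and
$$\psi(\zeta)=\zeta+\mathbb P\Big(\Big|\sum_{i\le k}w_i\varepsilon_i-c\Big|\le3\zeta\Big).$$
By Lemma 1, $\psi(\zeta)\to0$ as $\zeta\to0$. We choose the constants in the following order:

- $\zeta\in(0,1)$ with $\psi(\zeta)\,\mathbb E\varepsilon_1^2\le h^2/4$;
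- $D\ge\max(k,2\mathbb E\Xi)$ with $\mathbb E(\Xi+2-D/2)^+\le\zeta^2/3$;
- $\alpha\le1/100$ with $9\alpha|c|\le\zeta/2$;
- $\kappa\le\alpha/4$ with $2\kappa k\le\zeta/2$ and $3\kappa D/\alpha\le\zeta^2/3$.

The quantities $N$, $Q$ and $gN=\beta\sqrt N$ are all of order $n$. We write $\xi^q$ for the noise in the $q$th test window, and put $\Xi_q=\sum_i|\xi_i^q|$ and $\Xi_0=0$. In a round with two arms, the agent *accepts* if it plays the multiple of $x$, and *refuses* otherwise.

**Step 0: three preliminary facts.**

*(F1) If $F(\varepsilon_1,\dots,\varepsilon_{k+d})$ is square integrable, then $Q^{-1}\sum_qF(\xi^q)\to\mathbb EF$ in probability.*

Given the noise, the terms are independent, and the sum of their conditional variances has expectation at most $Q\,\mathbb EF^2$. Each conditional mean is an ergodic average of length $L$. By stationarity, these averages converge to $\mathbb EF$ in $L^1$ uniformly in $q$.

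*(F2) Select some of the alignment slots, deciding for each slot from the history before it. The partial sums of $\eta\xi_1\mathbf 1\{\text{accept}\}$ over the selected slots are uniformly $o_P(n)$.*

Condition on the noise and on all earlier offsets. The agent's statistics are constant from the start of the slot until the offer, and the difference of the two indices is affine in the monotone sequence $\beta_t$. The offsets that lead to acceptance therefore form an interval. So the absolute conditional means have expected sum at most $\eta MQ\rho_L=o(n)$. What remains is a martingale with second moment at most $\eta^2MQ\,\mathbb E\varepsilon_1^2=o(n^2)$, and Doob's inequality applies.

*(F3) During the stage, $\beta_t/\beta$ and $U_t(e_3)$ equal $1+o_P(1)$ uniformly, and both have total variation $o_P(1)$.*

For $\beta_t$ this follows from monotonicity and $\beta\le\beta_t\le\beta\sqrt{t/T_0}$. Since $V_{33}\ge T/2$, the bonus $\beta_t/\sqrt{V_{33}}$ and its total variation are $o(1)$. Moreover,
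$$\langle\widehat\theta,e_3\rangle-1=\frac{\langle S,e_3\rangle-\lambda}{V_{33}} .$$
The numerator is $o_P(T)$ at time $T_0$, and has total variation $o_P(T)$ over the next $o(T)$ rounds. The denominator is monotone.

**Step 1: $v$ stays close to $N$.** Test slot $q$ changes $b$ by at most $\Xi_q$ and $v$ by at most $k$. By (F1) and (F2), whp we have throughout the stage
$$|b|\le\kappa gN+Q\,\mathbb E\Xi+o_P(n)\le\alpha gN .$$
Whenever the agent accepts, (3) and (F3) show that $y=\sqrt{v/N}$ satisfies
$$(1-\alpha-o_P(1))\,y^2\le\alpha+(1+o(1))\,y .$$
Using $y\le(1+y^2)/2$, we get $y^2\le1+6\alpha$ whp. An acceptance adds at most $1$ to $v$, and the forced rounds add at most $kQ\le\alpha N$ in total. Hence, whp, throughout the stage
$$(1-\kappa)N\le v\le(1+8\alpha)N .$$
This proves $\Delta v\le N$ and $|\Delta b|\le gN$. We work on these events from now on.

**Step 2: most cycles reach a near tie.** In a round $t$ of cycle $q$, let
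$$Z=b+\beta_t\sqrt v-r_qU_t(e_3)v,$$
with $b,v$ computed from the rounds before $t$. Let $Z_q$ be its value at the start of test slot $q$. Let $Z_0$ be its value at the start of the stage, computed with $r_0=g$. The hypotheses and (F3) give $|Z_0|\le3\kappa gN$ whp.

By (2), Step 1 and (F3), whp $Z$ changes only in the following ways.

- Starting a new cycle increases it by at least $D/2$.
- Playing $ax$ with noise $\varepsilon$ adds $a\varepsilon$ and a drift in $[-2ga^2,0]$.
- Changes of $\beta_t$ and $U_t(e_3)$ perturb it. Let $P_q$ be their total absolute effect between the moments that define $Z_{q-1}$ and $Z_q$, and let $P_{Q+1}$ cover the last test slot. Then $\sum_qP_q=o_P(n)$.

Let $O_q$ be the largest value of $\eta|\xi_1|+2g\eta^2$ over the alignment slots of cycle $q$. Then $\mathbb EO_q\le\eta(M\mathbb E\varepsilon_1^4)^{1/4}+2\eta^2\to0$, so $\sum_qO_q=o_P(n)$.

In an alignment slot the agent accepts only if $Z\ge0$, and refuses only if $Z\le0$. Let $Z'$ be the value of $Z$ at any moment of the alignment part of cycle $q$. By considering the last acceptance after that moment, if there is one, we obtain
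$$Z_q^-\le(Z')^-+O_q+P_q.\tag{6}$$

*Positive part.* A cycle with no refusal in its alignment slots adds at least $M\eta^2=M^{1/3}$ to $v$. By Step 1 there are $o(n)$ such cycles. In any other cycle, let $Z'\le0$ be the value at the first refusal, and let $A_q$ be the sum of $\eta\xi_1$ over the later acceptances in its alignment slots. Then $Z_q\le Z'+A_q+P_q$. Adding (6) gives
$$Z_q^+\le A_q+O_q+2P_q .$$
By (F2), the sum of the right-hand side over these cycles is $o_P(n)$. Thus $\sum_q\min(Z_q^+,1)=o_P(n)$.

*Negative part.* Apart from perturbations, $Z$ increases by at least $D/2-\Xi_{q-1}-1$ between the moment that defines $Z_{q-1}$ and the start of the alignment part of cycle $q$. Here we used $2gk\le1$. With (6), this gives
$$Z_q^-\le(Z_{q-1}^--1)^++(\Xi_{q-1}+2-D/2)^++O_q+2P_q .$$
We sum over $q$, using $(z-1)^+=z-\min(z,1)$ and (F1), to get
$$\frac1Q\sum_{q=1}^Q\min(Z_q^-,1)\le\frac{3\kappa D}{\alpha}+\mathbb E(\Xi+2-D/2)^++o_P(1)\le\frac23\zeta^2+o_P(1).$$

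Combining the two parts, whp at most $\zeta Q$ cycles have $|Z_q|>\zeta$.

**Step 3: the bias.** By (3), the decision in test slot $q$ is given by the sign of $Z-cU_t(e_3)v/N$. Whp this differs from $Z_q+\sum_iw_i\xi_i^q-c$ by at most
$$2gk+9\alpha|c|+P_{q+1}\le\zeta+P_{q+1}.$$
The agent therefore accepts exactly when $\sum_iw_i\xi_i^q>c$, unless $|Z_q|>\zeta$, or $P_{q+1}>\zeta$, or $|\sum_iw_i\xi_i^q-c|\le3\zeta$. By Step 2 and (F1), these exceptional cycles form a fraction at most $\psi(\zeta)+o_P(1)$.

By (F2) and (F1), the alignment slots and the forced rounds contribute $o_P(n)$ to $\Delta b$. Applying (F1) to the tests, and Cauchy–Schwarz to the exceptional cycles, we get
$$\frac{\Delta b}Q\le-h+\frac12\sqrt{\psi(\zeta)\,\mathbb E\varepsilon_1^2}+o_P(1)\le-\frac34h+o_P(1).$$
The lemma follows with $c_1=h\alpha/(4D)$. ∎

### A.2 Proof of Theorem 1

**Part (b).** Suppose that some sequence of horizons and tunings has worst-case expected regret $o(T)$. After passing to a subsequence, either Proposition 1 applies or one of the three cases below holds. In each case we find an instance with linear regret, which is a contradiction. We use that $\max_{s\le T}|\sum_{r\le s}\varepsilon_r|=o_P(T)$.

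*Case 1: $\beta^2(\lambda+T)\ge c_0^2T^2$ for a constant $c_0\in(0,1]$.* Take $\theta^\star=-c_0e_1/4$. Force $e_1$ for $T_0+d$ rounds, and then offer $\{0,e_1\}$. If only $e_1$ has been played so far, then with $s=t-d\ge T/2$,
$$(\lambda+s)\,U_t(e_1)\ge-c_0T/4-o_P(T)+c_0T/\sqrt2>0 .$$
So whp the agent plays the worse arm $e_1$ in every round.

*Case 2: $\beta^2(\lambda+T)=o(T^2)$ and $\beta^2/\lambda\to0$.* Take $\theta^\star=(e_1+e_2)/2$. Force $e_1$ for $T_0$ rounds, idle for $d$ rounds, and then offer $\{0,x\}$ with $x=(2e_2-e_1)/3$. The mean reward of $x$ is $1/6$. Whp, until $x$ is played,
$$U_t(x)\le-\frac{T}{15(\lambda+T)}+\frac{2\beta}{\sqrt\lambda}<0,$$
because $\beta\sqrt\lambda/T+\beta/\sqrt\lambda\to0$. So whp $x$ is never played.

*Case 3: $\beta$ and $\lambda$ are bounded by a constant $A$.* Since $\mathbb E|\varepsilon_1|>0$, there is $j$ such that $\sum_{t\le j}|\varepsilon_t|>\sqrt j+2A\sqrt{j+A}$ with positive probability. Hence there are fixed signs $a_t\in\{\pm1\}$ such that, with positive probability,
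$$\sum_{t\le j}a_t\varepsilon_t<-\sqrt j-2A\sqrt{j+A}.$$
Take $\theta^\star=e_1/\sqrt j$. Force $a_te_1$ for $t\le j$, idle for $d$ rounds, and then offer $\{0,e_1\}$. On the event above, $U_t(e_1)<0$ for the rest of the game. Neither $j$ nor the event depends on $T$.

**Part (a).** Take $\lambda=1$. For a suitable $R=O(\sqrt{\log T})$, the variables
$$\varepsilon_t'=\varepsilon_t\mathbf 1\{|\varepsilon_t|\le R\}-\mathbb E\big[\varepsilon_t\mathbf 1\{|\varepsilon_t|\le R\}\mid\mathcal F_{t-d}\big]$$
satisfy $\mathbb E|\varepsilon_t-\varepsilon_t'|\le T^{-2}$. Hence $\sum_t|\varepsilon_t-\varepsilon_t'|\le1$ with probability at least $1-1/T$.

Along each residue class modulo $d$, the arm $X_t$ is predictable and $\varepsilon_t'$ is conditionally $R$-sub-Gaussian. Let $S'$ and $V'$ be the running sum of $X_t\varepsilon'_t$ and the regularised Gram matrix of one class. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-1/(dT)$, at all times
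$$\|S'\|^2_{(V')^{-1}}\le R^2\big(\log\det V'+2\log(dT)\big).$$
Summing over the classes and using (1), we find a radius $\beta=O(\log T)$, constant in $t$, that bounds $\|\widehat\theta_t-\theta^\star\|_{V_t}$ for all $t\le T$ with probability at least $1-2/T$.

On that event, optimism bounds the regret of round $t$ by $2\beta\|X_t\|_{V_{t-d}^{-1}}$. As in Lemma 3 of Abélès et al. (2025), applying (1) within each class gives $\sum_t\|X_t\|^2_{V_{t-d}^{-1}}\le2dp\log(1+T)$. Cauchy–Schwarz concludes the proof. ∎

### A.3 Proof of Lemma 4

For $H,H'\succeq\mathrm{Id}$, Pinsker's inequality and the formula for the relative entropy of Gaussians give
$$\|m_r(\mu,H)-m_r(\mu',H')\|_2\le C\big(\|\mu-\mu'\|_H+\|H-H'\|_F\big).\tag{7}$$
We choose the constants below so that the total failure probability is at most $1/T$. By Assumption 2, we may assume that $\max_r|\varepsilon_r|\le\bar\varepsilon:=C\sigma\sqrt\ell$.

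**(i)** By (7), the sequences $\langle u,m_r(s)\rangle$ and $\langle u,m_r(s)-m_r(s')\rangle$, indexed by $(u,s,s')$, have a deterministic $T^{-4}$-net in the supremum norm of log-cardinality at most $Cp^2\ell$. Assumption 2 and a union bound give
$$\Big|\sum_{r\in I}a_r\varepsilon_r\Big|\le C\sigma p\sqrt\ell\,\|a\|_I$$
for all $a$ in the net and all intervals $I$. The term $T^{-2}$ in the balance condition absorbs the discretisation error.

**(ii)** Condition on the noise, and put $D_r=\langle u,X_r-\mathbb E_rX_r\rangle\varepsilon_r$. As in Bercu and Touati (2008), the inequality $e^{y-y^2/2}\le1+y+y^2/2$ shows that
$$\exp\sum_r\Big(aD_r-\frac{a^2}2\big(D_r^2+\mathbb E_rD_r^2\big)\Big)$$
is a supermartingale for every real $a$. Also $D_r^2+\mathbb E_rD_r^2\le3\bar\varepsilon^2\|u\|^2_{W_r}$. For fixed $u$, $I$ and $a,y>0$, with probability at least $1-2e^{-y}$,
$$\Big|\sum_{r\in I}D_r\Big|\le\frac32a\bar\varepsilon^2\|u\|_{W_I}^2+\frac ya .$$
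Take $y=Cp\ell$. Apply a union bound over the intervals, over a $T^{-2}$-net of unit vectors, and over $a=2^i\sqrt y/\bar\varepsilon$ for integers $|i|\le C\ell$. Since $1/T\le\|u\|^2_{W_I}\le2T+1$, the best value of $a$ gives the bound $C\bar\varepsilon\sqrt y\,\|u\|_{W_I}$. Passing from the net to all unit vectors changes only the constant.

**(iii)** For adapted variables $y_r\in[0,1]$, the process $\exp\sum_r(\frac12\mathbb E_ry_r-y_r)$ is a supermartingale, because $e^{-y}\le1-y/2$ on $[0,1]$. Apply Ville's inequality with $y_r=\langle u,X_r\rangle^2$, for $u$ in a $1/T$-net of unit vectors. This gives, for all $t\le T$,
$$\sum_{r\le t}\mathbb E_r[X_rX_r^\top]\preceq2\sum_{r\le t}X_rX_r^\top+Cp\ell\,\mathrm{Id}.$$
Since $\lambda=\gamma^2\ge Cp\ell$, it follows that $W_{[t]}\preceq3V_t$. The choice $y_r=\|X_r\|^2_{V_{r-1}^{-1}}$, together with (1), gives $\omega_T\le Cp\ell$. ∎

### A.4 Proof of Lemma 5

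Fix a round in which $\|\widehat\theta_{t-1}-\theta^\star\|_{V_{t-1}}\le2\gamma$. Let $x^\star$ be an optimal arm, and put
$$F=\max_{x\in\mathcal X_t}\langle\widetilde\theta_t,x\rangle,\qquad a_t^2=\mathbb E_t\|X_t\|^2_{V_{t-1}^{-1}} .$$
Conditionally, $F\ge\langle\widetilde\theta_t,x^\star\rangle\ge\langle\theta^\star,x^\star\rangle$ with probability at least $\Phi(-2)$. As a function of $z_t$, $F$ is Lipschitz with gradient $\gamma V_{t-1}^{-1/2}X_t$ almost everywhere. By the Gaussian Poincaré inequality, its conditional variance is at most $\gamma^2a_t^2$. Chebyshev's inequality then gives
$$\langle\theta^\star,x^\star\rangle-\mathbb E_tF\le\gamma a_t/\sqrt{\Phi(-2)} .$$
By Cauchy–Schwarz,
$$\mathbb E_t\big[F-\langle\theta^\star,X_t\rangle\big]=\mathbb E_t\langle\widetilde\theta_t-\theta^\star,X_t\rangle\le(2+\sqrt p)\gamma a_t .$$
The conditional regret of the round is thus at most $C\gamma\sqrt p\,a_t$. Any other round costs at most $2$. We conclude by summing over $t$ and applying Cauchy–Schwarz and (1). ∎

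### A.5 Proof of Corollary 1

Write
$$\varepsilon_t=\big(\varepsilon_t-\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]\big)+\sum_{j\ge0:\,2^j<T}D_t^j,\qquad D^j_t=\mathbb E[\varepsilon_t\mid\mathcal F_{t-2^j}]-\mathbb E[\varepsilon_t\mid\mathcal F_{t-2^{j+1}}].$$
The first term contributes a $\|a\|_2$-sub-Gaussian variable to $\sum_ta_t\varepsilon_t$. Given $\mathcal F_{t-2^{j+1}}$, the variable $D_t^j$ is centred and lies in an interval of length $2\phi_{2^j}$. By Hoeffding's lemma, the sum of $a_tD_t^j$ over a residue class $I$ modulo $2^{j+1}$ is $\phi_{2^j}\|a\|_I$-sub-Gaussian.

Sub-Gaussian parameters are subadditive by Hölder's inequality, and $\sum_I\|a\|_I\le2^{(j+1)/2}\|a\|_2$. This gives the stated $\sigma$. It is $O(\sqrt\tau)$ in the geometric case and $\widetilde O(T^{(1/2-r)^+})$ in the algebraic case, and Theorem 2 applies. ∎

### A.6 Proof of Theorem 3

**Part (a), sufficiency.** If $\nu$ has no atoms, Wiener's lemma and Cauchy–Schwarz give
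$$\sum_{r,r'\le T}|\mathbb E\,\varepsilon_r\varepsilon_{r'}|=o(T^2).$$
Fix $\eta>0$ and take $\lambda=\gamma^2=\eta T$. We claim that $\max_{t\le T}\|S_t\|_2=o_P(T)$. Given the claim, (1) and Lemma 5 yield
$$\limsup_{T\to\infty}\mathfrak R^{\rm TS}(T)/T\le Cp\sqrt{\eta\log(1+1/\eta)},$$
and we let $\eta\to0$.

To prove the claim, split $[T]$ into $J$ blocks of nearly equal length. All the following bounds are uniform over instances, and the constants in $O(\cdot)$ do not depend on $J$. Whp, the sum of $|\varepsilon_r|$ over each block is $O(T/J)$. On this event the state $s_r$ stays in a fixed compact set and moves by $O(1/J)$ within each block. Fix a finite $1/J$-net of that set. By (7), each block has a net point $s$ such that $\|m_r(s_{r-1})-m_r(s)\|_2=O(1/J)$ throughout the block.

For each fixed net point $s$ and block $I$, we have $\mathbb E\|\sum_{r\in I}m_r(s)\varepsilon_r\|_2^2=o(T^2)$. The martingale $\sum_r(X_r-\mathbb E_rX_r)\varepsilon_r$ is uniformly $O_P(\sqrt T)$. An incomplete block contributes $O(T/J)$. Hence $\max_t\|S_t\|_2\le O(T/J)+o_P(T)$, and $J$ is arbitrary.

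**Part (a), necessity.** Suppose that $\nu(\{\omega\})>0$. By the mean ergodic theorem, $j^{-1}\sum_{t\le j}e^{-\mathrm i\omega t}\varepsilon_t$ converges in $L^2$ to a limit with second moment $\nu(\{\omega\})$. So for one of the sequences $a_t=\pm\cos\omega t$ or $a_t=\pm\sin\omega t$, and some $c_0\in(0,1]$, the event
$$\sum_{t\le T_0}a_t\varepsilon_t\le-4c_0T_0$$
has probability bounded away from zero for large $T$.

Take $\theta^\star=c_0e_1$. Force $a_te_1$ for $t\le T_0$, and then offer $\{\pm ae_1\}$ with $a=c_0/(2+2\mathbb E|\varepsilon_1|)$. On the event above, $\sum_r\langle X_r,e_1\rangle Y_r\le-3c_0T_0$ at time $T_0$. Whatever the agent does, the later rounds change this sum by at most $a\sum_{t>T_0}(1+|\varepsilon_t|)$, which is at most $c_0T_0$ whp. So $\langle\widehat\theta_t,e_1\rangle$ stays negative. For every tuning, the agent then picks the worse arm with conditional probability at least $1/2$ in each later round.

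**Part (b).** Put $\sigma^2=\|\Gamma_T\|_{\rm op}\in[1,T]$. Assumption 2 holds with this $\sigma$, so Theorem 2 gives the upper bound.

For the lower bound, let
$$F_j(\omega)=\frac1j\,\mathbb E\Big|\sum_{t\le j}e^{\mathrm i\omega t}\varepsilon_t\Big|^2\ge0 .$$
The Fourier coefficients of $2F_{2T}-F_T$ up to order $T$ are the covariances of the noise. Therefore $\sigma^2\le2\max_\omega F_{2T}(\omega)$. At a maximising $\omega$, split $[2T]$ into four intervals of length at most $T_0$, and take real and imaginary parts. By stationarity we obtain $a_t\in[-1,1]$ such that $\sum_{t\le T_0}a_t\varepsilon_t$ has standard deviation in $[B/6,B]$, where $B=\sigma\sqrt T$.

Take $\theta^\star=(B/T)e_1$. Force $a_te_1$ for $t\le T_0$, and then offer $\{\pm ae_1\}$, where $a=c_0\log^{-3/2}(2T)$ and $c_0$ is a small universal constant. Number the rounds of the second phase from $1$. Let $b_r$ be the sum of $\langle X,e_1\rangle Y$ over all rounds up to round $r$ of that phase. Then $b_0$ is Gaussian with mean in $[0,B]$, so $b_0\in[-3B,-2B]$ with probability at least a positive universal constant.

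Write $X_r=a\varsigma_re_1$ with $\varsigma_r\in\{\pm1\}$. The first diagonal entry $v_r$ of the Gram matrix is deterministic, and
$$\mathbb E_r\varsigma_r=f_r(b_{r-1}),\qquad f_r(b)=2\Phi\Big(\frac{b}{\gamma\sqrt{v_{r-1}}}\Big)-1 .$$
Since $|z\Phi'(z)|\le1/2$, each $f_r$ is $1/B$-Lipschitz on $[-4B,-B]$, for every tuning. The net argument of Lemma 4(i) and Azuma's inequality give an event of probability at least $1-1/T$ on which the $f_r$ are $C\sigma\sqrt{\log(2T)}$-balanced on this interval, and
$$\Big|\sum_{r\in I}(\varsigma_r-\mathbb E_r\varsigma_r)\varepsilon_r\Big|\le C\log(2T)\sqrt{|I|}\quad\text{for all intervals }I .$$

On this event, and if $b_0\in[-3B,-2B]$, we show by induction on $j$ that
$$|b_j-b_i|\le B\sqrt{(j-i)/T}\quad\text{for all }i<j .$$
The induction hypothesis keeps $b_0,\dots,b_{j-1}$ in $[-4B,-B]$. Lemma 3, with $\omega_r=r/T$ and $w_r=G=\Omega=1$, then gives
$$|b_j-b_i|\le a^2B\,\frac{j-i}T+Ca\sigma\log^{3/2}(2T)\sqrt{j-i}\le B\sqrt{\frac{j-i}T}$$
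when $c_0$ is small enough.

Hence, for large $T$, we have $b_r<0$ for all $r$ with probability bounded away from zero. Whenever $b_{r-1}<0$, the conditional regret of round $r$ is at least $aB/T$. The expected regret is therefore at least a constant times $aB=c_0\sigma\sqrt T\log^{-3/2}(2T)$. ∎
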